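# Length Generalization of Deterministic Diffusion Samplers with Overlapping Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models trained on short windows are often used to generate longer outputs by averaging the denoisers of overlapping windows. We study when, and up to what size, this produces the correct distribution under the probability flow ODE. For a bounded stationary sequence, we prove that the relative entropy of the entire output tends to zero at every fixed extrapolation ratio as the overlap grows. The only requirement on the data is that the mean-square loss from cropping a denoiser to radius $j$ be summable in $j$. A loss of order $1/j$ does not suffice. Under a stronger forgetting condition, which holds for every bounded hidden Markov model with a finite primitive chain, windows of side $R$ at constant stride have error $O(N^d/R^2)$ on a $d$-dimensional canvas of side $N$. Gaussian fields attain this rate, and their total variation error tends to one when the canvas volume is much larger than $R^2$. For bounded data, polynomially many DDIM steps preserve the upper bounds.

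## 1 Introduction

Diffusion models [1, 2] generate data by repeatedly applying a denoiser. The denoiser is trained at a limited size, while panoramas, videos and trajectories call for much larger outputs. A standard remedy is to cover the output canvas with overlapping windows, denoise each window separately, and average the predictions at every step. This is the mechanism of MultiDiffusion [3] and of related methods for long videos [4]. It needs no retraining and is commonly run with the deterministic DDIM sampler [5].

Without overlap the windows are sampled independently, and every seam costs a fixed amount of relative entropy. Overlap visibly removes the seams. It also changes the dynamics, since the average of the window denoisers is in general not the denoiser of any distribution. This leaves a basic question: *does window averaging generate the correct distribution beyond the training size, and how far beyond?* To our knowledge, no such guarantee was available for the deterministic sampler.

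For a stochastic sampler, Girsanov's theorem reduces the question to the mean-square error of the averaged denoiser. That reduction fails for the ODE [6, 7], and we show that it fails even for averages of exact denoisers. We instead use an exact likelihood formula in which disagreement between the windows enters as a gain. We then prove that this gain cancels the cost of the seams. Our contributions are as follows. All errors are measured at an arbitrary fixed terminal noise level.

1. **Exactness under an average-case condition.** For sequences of length $N$ and windows of length $R$, summable cropping loss implies that the relative entropy is $o(N/R)$ as the overlap grows (Theorem 4.4). Thus the whole output converges in total variation when $N/R$ is bounded. We assume no Markov property, log-concavity or size-independent Lipschitz bound, and the window laws may be estimated. The conclusion is false for a process with cropping loss $O(1/j)$ (Theorem 4.5).

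2. **A sharp quadratic threshold.** Under a forgetting condition, the relative entropy is $O(N^d/(RK))$, where $K$ is the number of window offsets per axis (Theorem 4.7). At constant stride this permits any canvas volume $o(R^2)$. For correlated Gaussian fields, no choice of offsets does better (Theorem 4.8).

3. **Discrete samplers and examples.** For bounded data, the upper bounds persist under DDIM discretization and uniform approximation of the denoisers, with polynomial dependence on all parameters (Proposition 5.1). We verify the forgetting condition for hidden Markov models and finite-range Gaussian fields (Proposition 6.1).

## 2 Preliminaries

### 2.1 Denoisers and the Probability Flow ODE

Call a law $p$ on $\mathbb R^n$ *admissible* if it is compactly supported or Gaussian. Let $Y\sim p$, let $G$ be an independent standard Gaussian vector with density $\gamma$, and let $p_\lambda$ be the density of $\lambda Y+G$. The *denoiser* of $p$ is
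$$v_\lambda(z)=\mathbb E[Y\mid \lambda Y+G=z].$$
Differentiating $p_\lambda(z)=\int\gamma(z-\lambda y)\,p(dy)$ gives
$$\nabla\log p_\lambda=\lambda v_\lambda-z,\qquad \partial_\lambda p_\lambda+\nabla\cdot(p_\lambda v_\lambda)=0,\qquad \nabla v_\lambda(z)=\lambda\operatorname{Cov}(Y\mid \lambda Y+G=z)\succeq0. \tag{1}$$
Hence the probability flow ODE $\dot z=v_\lambda(z)$ carries $\gamma$ to $p_\lambda$. Its Euler discretization is DDIM.

We stop at a fixed $\Lambda<\infty$. After division by $\Lambda$, the target $p_\Lambda$ is the data law with added noise of standard deviation $1/\Lambda$. For admissible laws, $v_\lambda$ is smooth with bounded Jacobian and $|\log p_\lambda(z)|=O(1+|z|^2)$, uniformly for $\lambda\le\Lambda$. All flows below are therefore global diffeomorphisms, and all expectations are finite.

### 2.2 Relative Entropy and Denoising Error

For random variables $F_\lambda$, write
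$$\mathcal E[F]=\int_0^\Lambda\lambda\,\mathbb E[F_\lambda]\,d\lambda,\qquad \tau=\mathcal E[1]=\Lambda^2/2.$$
We often omit the subscript $\lambda$. If admissible laws $\mu$ and $p$ have denoisers $m$ and $v$, the mismatched-estimation formula [8] states that
$$\mathrm{KL}(\mu_\Lambda\|p_\Lambda)=\mathcal E\,|m(X)-v(X)|^2,\qquad X_\lambda\sim\mu_\lambda. \tag{2}$$
In particular, $\mathrm{KL}(\mu_\lambda\|p_\lambda)$ is nondecreasing in $\lambda$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^s}$ for moments.

## 3 Related Work

### 3.1 Generation with Overlapping Windows

MultiDiffusion [3] introduced window averaging for panoramas. Mixture of Diffusers [9] blends windows with nonuniform weights, and DiffCollage [10] subtracts the scores of the overlaps. Hu et al. [11] build an image prior from randomly shifted tilings, which is the representation of overlapping windows that we use.

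### 3.2 Theory of Local Denoisers

Kamb and Ganguli [12] derive optimal local denoisers and describe their outputs as mosaics of training patches. Gottwald et al. [13] analyze localized stochastic samplers, proving approximate locality of the score under log-concavity. Hu et al. [14] relate local denoising to the decay of conditional mutual information. Our results concern the deterministic sampler, in which a site also receives predictions from windows that end right beside it.

### 3.3 Guarantees for Deterministic Samplers

Score matching bounds the relative entropy of the stochastic sampler [6], but not that of the ODE [7]. Convergence theorems for the ODE use stochastic corrector steps [15] or further assumptions, such as small Jacobian error [16], and carry polynomial factors of the dimension. Here the dimension grows with the canvas, so such factors must be avoided to obtain the correct threshold.

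### 3.4 Combinations of Scores

Geometric means of heat flows are supersolutions of the heat equation [17], and Skreta et al. [18] use the residual to reweight samples. Jiang and Ma [19, Theorem 4.2] derive the exact ODE density for an affine combination of two scores. Part (a) of our Theorem 4.1 is their formula for several scores. It parallels the ambiguity decomposition for regression ensembles [20]. Razafindralambo et al. [21] observe empirically that averaging scores improves likelihood. Our proof of Theorem 4.4 also uses local approximation together with an entropy inequality, as in the theory of hydrodynamic limits [22].

## 4 Distribution of Window-Averaged Sampling

We first define the sampler (Section 4.1) and establish a likelihood formula for general averages (Section 4.2). We then treat fixed extrapolation ratios (Section 4.3) and determine the largest canvas size (Section 4.4).

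### 4.1 Problem Formulation

Let $(Y_i)_{i\in\mathbb Z^d}$ be a stationary field of random vectors. A site may be a pixel, a column of a panorama or a video frame. We assume that either $|Y_i|\le b<\infty$, or the field is centered Gaussian, in which case we set $b=\infty$. Put $Z_i^\lambda=\lambda Y_i+G_i$.

A *box* is a product of finite integer intervals, and $B_j(i)$ is the $\ell^\infty$ ball of radius $j$ about $i$. For a box $W$, let $\mu^W$ be the law of $Y_W$ and $m^W$ its denoiser. The canvas is $Q=\{1,\dots,N\}^d$. We abbreviate $\mu=\mu^Q$ and $m=m^Q$.

Fix a window size $R\le N$ and a set $\mathcal O\subseteq\{0,\dots,R-1\}$ of $K$ offsets. Each $k\in\mathcal O^d$ defines a tiling $\mathcal T_k$ of $Q$: axis $\alpha$ is cut between $a$ and $a+1$ whenever $1\le a<N$ and $a\equiv k_\alpha\pmod R$. Let $W_k(i)$ be the tile containing $i$. The tiles of all these tilings are the overlapping windows. Windows are truncated at the border, so every site is covered $K^d$ times. A stride of $s$ corresponds to $K=R/s$.

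Each window $W$ has a model $q^W$. The models are *exact* if $q^W=\mu^W$. For bounded fields, they are *$\eta$-accurate* if each is supported on $\{|y_i|\le b\text{ for all }i\}$ and $\mathrm{KL}(\mu^W_\Lambda\|q^W_\Lambda)\le\eta$.

Let $v^k$ be the denoiser of $p^k=\bigotimes_{W\in\mathcal T_k}q^W$. It denoises each tile separately. The *window-averaged sampler* is
$$\dot z_\lambda=\bar v_\lambda(z_\lambda),\qquad \bar v=\operatorname{avg}_k v^k,\qquad z_0\sim\gamma. \tag{3}$$
Let $r_\lambda$ be the density of $z_\lambda$. Our goal is to bound $\mathrm{KL}(\mu_\Lambda\|r_\Lambda)$.

We measure dependence in the data by the *cropping loss*
$$\varepsilon_j=\sup_{W}\ \sup_{i\in W}\ \mathcal E\,\big|m_i^W(Z)-m_i^{W\cap B_j(i)}(Z)\big|^2, \tag{4}$$
where $W$ ranges over boxes. This is the increase in the denoising objective at one site when observations beyond distance $j$ are withheld. It is nonincreasing in $j$.

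### 4.2 Likelihood of an Averaged Flow

In this subsection, $\mu$ and the finitely many $p^k$ are arbitrary admissible laws on $\mathbb R^n$, and $r_\lambda$ is defined by (3).

Draw $X_\Lambda=\hat X_\Lambda\sim\mu_\Lambda$ and solve
$$\dot X_\lambda=m_\lambda(X_\lambda),\qquad \dot{\hat X}_\lambda=\bar v_\lambda(\hat X_\lambda)$$
backward from $\Lambda$. Then $X_\lambda\sim\mu_\lambda$. Let $\nu_\lambda$ be the density of $\hat X_\lambda$. Define the mean error of the members, the denoising error of their average, and their disagreement by
$$\mathcal D=\operatorname{avg}_k\mathrm{KL}(\mu_\Lambda\|p^k_\Lambda),\qquad \mathcal S=\mathcal E\,|\bar v(X)-m(X)|^2,\qquad V=\operatorname{avg}_k|v^k-\bar v|^2.$$

**Theorem 4.1 (Averaged flows).** *The following statements hold for $0\le\lambda\le\Lambda$.*

*(a) Along every solution of (3),*
$$\log r_\lambda(z_\lambda)=\operatorname{avg}_k\log p^k_\lambda(z_\lambda)+\int_0^\lambda u\,V_u(z_u)\,du.$$

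*(b) We have $\mathcal S\le\mathcal D$ and*
$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)=\mathcal D-\mathcal E[V(\hat X)]=\mathcal S+\mathcal E[V(X)-V(\hat X)].$$

*(c) The backward trajectories satisfy*
$$|X_\lambda-\hat X_\lambda|\le\int_\lambda^\Lambda|\bar v_u(X_u)-m_u(X_u)|\,du.$$

*(d) Their laws satisfy $\operatorname{avg}_k\mathrm{KL}(\nu_\lambda\|p^k_\lambda)\le\mathcal D$.*

*Proof.* See Appendix A.1.

By part (b), the average is never worse than its members are on average. For exact tilings of a sequence with summable cropping loss, this gives $O(N/R)$, which independent windows already achieve. Any benefit of overlap must come from the disagreement along $\hat X$. A reduction in denoising error does not by itself ensure such a benefit.

**Proposition 4.2 (Denoising error is insufficient).** *For every $J\ge2$ and $\delta>0$, there are finitely supported laws $\mu,p^1,\dots,p^J$ on $\mathbb R$ with $\mathcal D>0$ such that*
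$$\mathcal S=\mathcal D/J\qquad\text{and}\qquad \mathrm{KL}(\mu_\Lambda\|r_\Lambda)\ge(1-\delta)\mathcal D.$$

*Proof.* See Appendix A.2.

In this example the backward trajectories collect at a point where the members agree. Parts (c) and (d) of Theorem 4.1 will let us exclude that behavior for windows.

### 4.3 Exactness at a Fixed Extrapolation Ratio

The error per site vanishes with no assumption on dependence.

**Corollary 4.3 (Every bounded stationary field).** *For every bounded stationary field, $\varepsilon_j\to0$. With $\eta$-accurate models, for every integer $L\ge1$,*
$$N^{-d}\,\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le\varepsilon_L+\frac{4dL\,\varepsilon_0}{R}+\frac{3^d\eta}{R^d}.$$

*Proof.* See Appendix A.3.

A small error per site is compatible with visible seams. Our main theorem shows that the error per seam also vanishes.

**Theorem 4.4 (Overlap removes the seams).** *Let $d=1$, $b<\infty$ and $\sum_j\varepsilon_j<\infty$. For every $\delta>0$ there are $K_0$ and $\eta_0>0$ such that*
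$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le\delta\,\frac NR$$
*for all $N\ge R\ge K\ge K_0$, every set of $K$ offsets, and all $\eta_0$-accurate models. In particular, the relative entropy and total variation distance tend to zero if $K\to\infty$, $\eta\to0$ and $N/R$ stays bounded.*

*Proof.* See Appendix A.4.

For comparison, a single exact tiling has relative entropy at least $(N/R-1)\,I(Z^\Lambda_0;Z^\Lambda_1)$, however large $R$ is.

The hypothesis involves only averages under the data distribution. For $i\in W'\subseteq W$, Pinsker's inequality gives
$$\mathbb E\,|m_i^W(Z)-m_i^{W'}(Z)|^2\le2b^2\,I(Y_i;Z_{W\setminus W'}\mid Z_{W'}),$$
so summable decay of this conditional mutual information, uniformly in $W$ and $\lambda$, is sufficient. Summability cannot be replaced by decay of order $1/j$.

**Theorem 4.5 (Failure at the borderline).** *Let $d=1$ and $Y_i=\xi$ for all $i$, where $\xi$ is a uniform random sign. Then $\varepsilon_j\le(\log2)/(j+1)$. Nevertheless, there is $c(\Lambda)>0$ such that, with exact models and $N=2R$,*
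$$\mathrm{TV}(\mu_\Lambda,r_\Lambda)\ge c(\Lambda)$$
*for every $R$ and every set of offsets.*

*Proof.* See Appendix A.5.

### 4.4 The Quadratic Threshold

To let the extrapolation ratio grow at an explicit rate, we strengthen the locality condition. Define the random convex set
$$\mathcal U=\{z:\ |z_l-G_l|\le2\Lambda b\ \text{ for all } l\}.$$
For Gaussian fields this is the whole space.

**Assumption 4.6 (Forgetting).** There is $\theta:\{0,1,\dots\}\to[0,\infty)$ with $\Theta=\sum_{j\in\mathbb Z^d}\theta(|j|_\infty)<\infty$ such that the following hold for all $\lambda\le\Lambda$, all boxes $W$, and all $i,j\in W$.

- **(F1)** If $W'$ is a box with $W\cap B_\ell(i)\subseteq W'\subseteq W$, then $\|m_i^W(Z)-m_i^{W'}(Z)\|_{L^4}\le\theta(\ell)$.
- **(F2)** The random variable $\sup_{z\in\mathcal U}\|\nabla_jm_i^W(z)\|$ has $L^4$ norm at most $\theta(|i-j|_\infty)$.

**Theorem 4.7 (Upper bound).** *Under Assumption 4.6, with exact models,*
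$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le4d^2\Lambda^2\Theta^2(1+4\Lambda\Theta)\,\frac{N^d}{RK}.$$

*Proof.* See Appendix A.6.

**Theorem 4.8 (Lower bound).** *Let $Y$ be a scalar centered stationary Gaussian field with absolutely summable covariance and $\operatorname{Cov}(Y_0,Y_{e_1})\ne0$. There is $c>0$, depending only on the field and $\Lambda$, such that, with exact models,*
$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\ge c\,\frac{N^d}{R^2},\qquad \mathrm{TV}(\mu_\Lambda,r_\Lambda)\ge1-\exp\Big(-\frac{cN^d}{2R^2}\Big)$$
*for all $N\ge2R$ and every set of offsets.*

*Proof.* See Appendix A.7.

Both theorems apply to scalar finite-range Gaussian fields with correlated neighbors. At constant stride, the relative entropy for these fields is therefore of order exactly $N^d/R^2$. The total variation distance tends to zero if $N^d/R^2\to0$ and to one if $N^d/R^2\to\infty$.

The threshold concerns volume, so its meaning depends on the dimension. Sequences can be extended to length $o(R^2)$. When two axes are extended by a fixed ratio of at least two, the relative entropy stays of constant order. With three or more such axes it diverges.

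## 5 Discrete Steps and Approximate Denoisers

A trained network need not be the exact denoiser of any law, and the ODE must be discretized. One estimate covers both effects.

Let $h=\Lambda/M\le1$ and $\lambda_j=jh$. Given $C^1$ maps $g_0,\dots,g_{M-1}$, let $\tilde r$ be the density of $\tilde z_M$, where
$$\tilde z_{j+1}=\tilde z_j+h\,g_j(\tilde z_j),\qquad \tilde z_0\sim\gamma.$$
Write $\|\cdot\|_*$ for the nuclear norm.

**Proposition 5.1 (DDIM).** *Suppose that all $p^k$ are supported in the centered Euclidean ball of radius $B$. Suppose also that, for some $\zeta\le1/2$ and all $j$ and $z$,*
$$|g_j(z)-\bar v_{\lambda_j}(z)|\le\zeta,\qquad \|\nabla g_j(z)-\nabla\bar v_{\lambda_j}(z)\|_*\le\zeta.$$
*Then, for an absolute constant $C$ and every $x$,*
$$\log\tilde r(x)\ge\log r_\Lambda(x)-C(h+\zeta)\,(2+\Lambda+B+|x|)^C.$$

*Proof.* See Appendix A.8.

For windows we may take $B=bN^{d/2}$. Integrating against $\mu_\Lambda$ shows that the upper bounds of Section 4 for bounded fields increase by at most $\delta$ once $M$ and $1/\zeta$ exceed a fixed polynomial in $\Lambda$, $b$, $1/\delta$ and the dimension of the canvas vector.

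## 6 Examples

**Proposition 6.1.** *Assumption 4.6 holds with exponentially decreasing $\theta$ in each of the following cases.*

*(i) $Y$ is a stationary hidden Markov model with bounded emissions whose hidden chain is finite, irreducible and aperiodic.*

*(ii) $Y$ is a centered stationary Gaussian field on $\mathbb Z^d$ whose covariance has finite range.*

*Proof.* See Appendix B.

Case (i) allows forbidden transitions and discrete emissions. For each such model, windows of length $R$ at constant stride generate noised sequences of any length $o(R^2)$ with vanishing total variation error, in polynomially many DDIM steps.

## 7 Conclusion

Averaging overlapping windows gives provable length generalization for deterministic diffusion sampling. Summable cropping loss makes the sampler asymptotically exact on sequences at every fixed extrapolation ratio. Under a forgetting condition, exactness extends to canvas volume $o(R^2)$, and Gaussian fields show that this range is optimal.

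**Limitations and Future Work.** Our constants depend on the terminal noise level, and Theorem 4.4 treats extension along one axis. We use truncated windows at the border, so models are needed for all sizes up to $R$. Implementations that instead cover border sites fewer times are not analyzed. Weights that vary within a window, or that are negative, also fall outside our setting and may exceed the quadratic threshold.

## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] O. Bar-Tal, L. Yariv, Y. Lipman, T. Dekel. MultiDiffusion: Fusing diffusion paths for controlled image generation. ICML, 2023.

[4] F.-Y. Wang et al. Gen-L-Video: Multi-text to long video generation via temporal co-denoising. arXiv:2305.18264.

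[5] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[6] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[7] C. Lu, K. Zheng, F. Bao, J. Chen, C. Li, J. Zhu. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. ICML, 2022.

[8] S. Verdú. Mismatched estimation and relative entropy. IEEE Transactions on Information Theory, 2010.

[9] Á. Barbero Jiménez. Mixture of Diffusers for scene composition and high resolution image generation. arXiv:2302.02412.

[10] Q. Zhang, J. Song, X. Huang, Y. Chen, M.-Y. Liu. DiffCollage: Parallel generation of large content with diffusion models. CVPR, 2023.

[11] J. Hu, B. Song, X. Xu, L. Shen, J. A. Fessler. Learning image priors through patch-based diffusion models for solving inverse problems. NeurIPS, 2024.

[12] M. Kamb, S. Ganguli. An analytic theory of creativity in convolutional diffusion models. ICML, 2025.

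[13] G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. T. Tong. Localized diffusion models. arXiv:2505.04417.

[14] F. Hu, G. Liu, Y. Zhang, X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614.

[15] S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. NeurIPS, 2023.

[16] G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

[17] J. Bennett, N. Bez. Closure properties of solutions to heat inequalities. Journal of Geometric Analysis, 2009.

[18] M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.

[19] E. Jiang, Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.

[20] A. Krogh, J. Vedelsby. Neural network ensembles, cross validation, and active learning. NeurIPS, 1994.

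[21] R. Razafindralambo, R. Sun, F. Precioso, D. Garreau, P.-A. Mattei. When are two scores better than one? Investigating ensembles of diffusion models. arXiv:2601.11444.

[22] M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. Communications in Mathematical Physics, 1988.

[23] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory, 2005.

[24] O. Cappé, E. Moulines, T. Rydén. *Inference in Hidden Markov Models.* Springer, 2005.

## A Proofs of Main Results

We first prove the statements about general averages, then the bounds for windows, and finally the discretization estimate.

### A.1 Proof of Theorem 4.1 (Averaged Flows)

**Step 1: The density.** By (1), along a solution of (3),
$$\frac d{d\lambda}\log p^k_\lambda(z_\lambda)=-\nabla\cdot v^k+(\bar v-v^k)\cdot(\lambda v^k-z_\lambda).$$
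The average of the right side is $-\nabla\cdot\bar v-\lambda V$. The change-of-variables formula gives $\frac d{d\lambda}\log r_\lambda(z_\lambda)=-\nabla\cdot\bar v$. Since $r_0=p_0^k=\gamma$, integration proves (a).

**Step 2: The relative entropy.** Put $A_\lambda=\int_0^\lambda uV_u(\hat X_u)\,du$. Part (a) gives
$$\log\frac{\mu_\Lambda}{r_\Lambda}(X_\Lambda)=\operatorname{avg}_k\log\frac{\mu_\Lambda}{p^k_\Lambda}(X_\Lambda)-A_\Lambda. \tag{5}$$
Taking expectations proves the first equality in (b). By (2),
$$\mathcal D=\operatorname{avg}_k\mathcal E\,|v^k(X)-m(X)|^2=\mathcal S+\mathcal E[V(X)],$$
which proves the rest of (b).

**Step 3: Backward stability.** Let $\Delta=X-\hat X$. By (1), $\bar v$ is monotone, so
$$\Delta\cdot\dot\Delta=\Delta\cdot\big(m(X)-\bar v(X)\big)+\Delta\cdot\big(\bar v(X)-\bar v(\hat X)\big)\ge-|\Delta|\,|m(X)-\bar v(X)|.$$
Thus $\frac d{d\lambda}\sqrt{|\Delta|^2+s}\ge-|m(X)-\bar v(X)|$ for every $s>0$. Integrate from $\lambda$ to $\Lambda$, use $\Delta_\Lambda=0$, and let $s\to0$. This proves (c).

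**Step 4: The law of the backward trajectory.** The densities $\nu_\lambda$ and $r_\lambda$ are transported by the same flow, so their ratio is constant along $\hat X$. By (a) and (5),
$$\operatorname{avg}_k\log\frac{\nu_\lambda}{p^k_\lambda}(\hat X_\lambda)=\log\frac{\mu_\Lambda}{r_\Lambda}(X_\Lambda)+A_\lambda=\operatorname{avg}_k\log\frac{\mu_\Lambda}{p^k_\Lambda}(X_\Lambda)-(A_\Lambda-A_\lambda).$$
Since $A_\lambda\le A_\Lambda$, taking expectations proves (d). ∎

### A.2 Proof of Proposition 4.2 (Denoising Error Is Insufficient)

Let $\mu=p^2=\dots=p^J$ be the point mass at zero, and let $p^1$ be uniform on $\{-a,a\}$. Then $m=0$, $v^1(z)=a\tanh(\lambda az)$ and $\bar v=v^1/J$. Formula (2) gives $\mathcal S=\mathcal D/J$. Moreover,
$$J\mathcal D=\frac{\Lambda^2a^2}2-\mathbb E\log\cosh(\Lambda aG)\ge\frac{\Lambda^2a^2}2-\Lambda a.$$
We have $V\le|v^1|^2/J\le a|\bar v|$. Every trajectory keeps its sign and moves away from zero as $\lambda$ increases, so $\int_0^\Lambda|\bar v(\hat X)|\,d\lambda\le|X_\Lambda|$. Hence $\mathcal E[V(\hat X)]\le\Lambda a$. Theorem 4.1(b) gives $\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\ge\mathcal D-\Lambda a$, which is at least $(1-\delta)\mathcal D$ for large $a$. ∎

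### A.3 Proof of Corollary 4.3 (Every Bounded Stationary Field)

**Step 1: The cost of a tiling.** Define the distance from a coordinate $u$ to the cut between $a$ and $a+1$ by
$$\operatorname{dist}(u,a)=\begin{cases}a-u,&u\le a,\\ u-a-1,&u>a.\end{cases}$$
With either argument fixed, each value is taken at most twice. Each offset produces at most $2N/R$ cuts per axis, and distinct offsets produce distinct cuts. Each tiling has at most $(3N/R)^d$ tiles.

Let $\rho_k(i)$ be the least distance from a coordinate of $i$ to a cut of $\mathcal T_k$ on the corresponding axis. If there is no cut, set $\rho_k(i)=\infty$, with $\varepsilon_\infty=\theta(\infty)=0$. Then
$$Q\cap B_{\rho_k(i)}(i)\subseteq W_k(i)\subseteq Q. \tag{6}$$
Write $m_i^{(k)}=m_i^{W_k(i)}$ for the exact tiled denoiser. Conditional expectations are orthogonal projections, so (6) implies
$$\mathcal E\,|m_i^{(k)}(X)-m_i(X)|^2\le\varepsilon_{\rho_k(i)}. \tag{7}$$
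Insert the product of the exact tile marginals in the logarithm defining $\mathrm{KL}(\mu_\Lambda\|p^k_\Lambda)$ and apply (2). This gives
$$\mathcal D=\operatorname{avg}_k\sum_i\mathcal E\,|m_i^{(k)}(X)-m_i(X)|^2+\operatorname{avg}_k\sum_{W\in\mathcal T_k}\mathrm{KL}(\mu^W_\Lambda\|q^W_\Lambda). \tag{8}$$
The fraction of sites with $\rho_k(i)<L$ is at most $4dL/R$. The stated bound now follows from (7), (8) and $\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le\mathcal D$.

**Step 2: The cropping loss vanishes.** Describe a possibly infinite box $W(a)$ containing the origin by its extents $a\in\{0,1,\dots,\infty\}^{2d}$. Let
$$F(a)=\mathcal E\,\big|Y_0-\mathbb E[Y_0\mid Z_{W(a)}]\big|^2.$$
This function is nonincreasing in each extent. By martingale convergence and dominated convergence, $F(a\wedge j)\downarrow F(a)$.

If $a^{(s)}\to a$, then for each $j$ we eventually have $a\wedge j\le a^{(s)}\le a$. Thus $F$ is continuous on its compact domain. By stationarity and Dini's theorem,
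$$\varepsilon_j\le\sup_a\,[F(a\wedge j)-F(a)]\to0. \qquad ∎$$

### A.4 Proof of Theorem 4.4 (Overlap Removes the Seams)

Put $S=N/R\ge1$, and let the models be $\eta$-accurate with $\eta\le1$. Constants $C$ depend only on $b$, $\Lambda$ and $\sum_j\varepsilon_j$.

For each $k$ and each finite $j$, at most $4S$ sites have $\rho_k(i)=j$. Hence (7) and (8) give
$$\mathcal S\le\mathcal D\le CS. \tag{9}$$
Let $\Delta=X-\hat X$. By Theorem 4.1(c), Fubini's theorem and Cauchy–Schwarz,
$$\mathcal E|\Delta|\le\int_0^\Lambda\frac{u^2}2\,\mathbb E|\bar v_u(X_u)-m_u(X_u)|\,du\le\frac\Lambda2\sqrt{\tau\mathcal S}\le C\sqrt S. \tag{10}$$
Fix integers $L,\ell\ge1$ and a number $\beta\ge1$.

**Step 1: Restriction to the seams.** Define
$$\mathcal N=\{(k,i):\rho_k(i)<L\},\qquad \omega_i=\frac{\#\{k:(k,i)\in\mathcal N\}}K.$$
Distinct offsets have distinct cuts, so $\omega_i\le2L/K$. Each tiling has at most $2S$ cuts, so $\sum_i\omega_i\le4SL$. Therefore
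$$|\omega|\le L\sqrt{8S/K}. \tag{11}$$

Start from $\mathrm{KL}(\mu_\Lambda\|r_\Lambda)=\mathcal D-\mathcal E[V(\hat X)]$. In (8), bound the terms outside $\mathcal N$ by (7). In $V$, discard the terms outside $\mathcal N$. This gives
$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le3S\eta+4S\sum_{j\ge L}\varepsilon_j+\frac1K\sum_{(k,i)\in\mathcal N}\mathcal E\Big[|m_i^{(k)}(X)-m_i(X)|^2-|v_i^k(\hat X)-\bar v_i(\hat X)|^2\Big].$$
The two vectors in the last bracket have length at most $2b$, so the bracket is at most $4b$ times the length of their difference. With
$$\xi_{k,i}=m_i^{(k)}(X)-v_i^k(\hat X),\qquad \bar m=\operatorname{avg}_km^{(k)},$$
that difference equals $\xi_{k,i}-\operatorname{avg}_l\xi_{l,i}+\bar m_i(X)-m_i(X)$.

By Jensen's inequality and (8), $\mathcal E|\bar m(X)-m(X)|^2\le\mathcal D$. Thus (9) and (11) give
$$\sum_i\omega_i\,\mathcal E|\bar m_i(X)-m_i(X)|\le|\omega|\sqrt{\tau\mathcal D}\le CSL/\sqrt K.$$
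Define weights $a_{k,i}=(\mathbf 1\{(k,i)\in\mathcal N\}+\omega_i)/K$. We have shown that
$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le CS\Big(\eta+\sum_{j\ge L}\varepsilon_j+\frac L{\sqrt K}\Big)+4b\sum_{k,i}a_{k,i}\,\mathcal E|\xi_{k,i}|. \tag{12}$$

For fixed $k$, the sites with $(k,i)\in\mathcal N$ lie in at most $2L$ residue classes modulo $R$. Any tile of any tiling therefore contains at most $2L$ of them. Consequently,
$$\sum_ka_{k,i}=2\omega_i,\qquad \sum_{k,i}a_{k,i}\le8SL,\qquad \sum_{i\in W}a_{k,i}\le\frac{4L}K\quad(W\in\mathcal T_k). \tag{13}$$

**Step 2: Local approximation.** Let
$$\phi_{k,i}=m_i^{W_k(i)\cap B_\ell(i)},\qquad \psi_{k,i}=|v_i^k-\phi_{k,i}|.$$
Then
$$|\xi_{k,i}|\le|m_i^{(k)}(X)-\phi_{k,i}(X)|+|\phi_{k,i}(X)-\phi_{k,i}(\hat X)|+\psi_{k,i}(\hat X). \tag{14}$$
We bound the contribution of each term to $\sum a_{k,i}\,\mathcal E|\xi_{k,i}|$.

By (4) and (13), the first term contributes at most $8SL\sqrt{\tau\varepsilon_\ell}$.

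By (1), $\|\nabla_j\phi_{k,i}\|\le\Lambda b^2$, and this derivative vanishes for $|j-i|>\ell$. Using (10), (11) and (13), the second term contributes at most
$$2\Lambda b^2\,\mathcal E\sum_{|i-j|\le\ell}\omega_i|\Delta_j|\le2\Lambda b^2(2\ell+1)\,|\omega|\,\mathcal E|\Delta|\le\frac{CSL\ell}{\sqrt K}.$$

**Step 3: Change of measure.** The third term in (14) is evaluated along $\hat X$, whose law differs from the data law. Let $W=W_k(i)$. The function $\psi_{k,i}$ depends only on the sites in $W$ and takes values in $[0,2b]$.

By (2) and (4), $\mathcal E\,\psi_{k,i}(X)\le\sqrt\tau(\sqrt\eta+\sqrt{\varepsilon_\ell})$. By Pinsker's inequality, $\mathrm{TV}(\mu^W_\lambda,q^W_\lambda)\le\sqrt{\eta/2}$ for $\lambda\le\Lambda$. Hence
$$\int_0^\Lambda\lambda\,\mathbb E_{q^W_\lambda}[\psi_{k,i}]\,d\lambda\le C\sqrt{\varepsilon_\ell+\eta}. \tag{15}$$

Let $\nu^W_\lambda$ be the marginal of $\nu_\lambda$ on $W$. The Donsker–Varadhan inequality and the bound $e^{\beta\psi}-1\le\beta e^{2b\beta}\psi$ for $0\le\psi\le2b$ give
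$$\mathbb E\,\psi_{k,i}(\hat X_\lambda)\le\frac{\mathrm{KL}(\nu^W_\lambda\|q^W_\lambda)+\log\mathbb E_{q^W_\lambda}e^{\beta\psi_{k,i}}}\beta\le\frac{\mathrm{KL}(\nu^W_\lambda\|q^W_\lambda)}\beta+e^{2b\beta}\,\mathbb E_{q^W_\lambda}[\psi_{k,i}].$$
Relative entropy with respect to a product measure is superadditive. By (13) and Theorem 4.1(d),
$$\sum_{k,i}a_{k,i}\,\mathrm{KL}\big(\nu_\lambda^{W_k(i)}\big\|q_\lambda^{W_k(i)}\big)\le\frac{4L}K\sum_k\mathrm{KL}(\nu_\lambda\|p^k_\lambda)\le4L\mathcal D.$$
Together with (9) and (15), this shows that the third term contributes at most
$$CSL\big(\beta^{-1}+e^{2b\beta}\sqrt{\varepsilon_\ell+\eta}\big).$$

**Step 4: Choice of parameters.** Substitution in (12) yields
$$\frac RN\,\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le C\sum_{j\ge L}\varepsilon_j+CL\Big(\frac1\beta+e^{2b\beta}\sqrt{\varepsilon_\ell+\eta}+\frac\ell{\sqrt K}\Big).$$
Choose $L$, then $\beta$, then $\ell$ and $\eta_0$, and finally $K_0$, so that each of the four contributions is at most $\delta/4$. None of these choices depends on $N$, $R$ or the offsets. ∎

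### A.5 Proof of Theorem 4.5 (Failure at the Borderline)

**Step 1: The cropping loss.** Let $\operatorname{mmse}(s)$ be the minimum mean-square error for estimating $\xi$ at signal-to-noise ratio $s$. By [23], $\frac12\int_0^\infty\operatorname{mmse}(s)\,ds=\log2$. If cropping to radius $j$ changes an interval, at least $j+1$ sites remain. Therefore
$$\varepsilon_j\le\int_0^\infty\lambda\operatorname{mmse}\big((j+1)\lambda^2\big)\,d\lambda=\frac{\log2}{j+1}.$$

**Step 2: The sampler expands two directions.** Here
$$\bar v(z)=\operatorname{avg}_k\sum_{W\in\mathcal T_k}\mathbf 1_W\tanh(\lambda\,\mathbf 1_W\cdot z).$$
Put $P=R^{-1}\operatorname{avg}_k\sum_{W\in\mathcal T_k}\mathbf 1_W\mathbf 1_W^\top$. Let $E$ be the plane spanned by the indicators of the two halves of the canvas. A unit vector $e\in E$ takes values $s/\sqrt R$ and $t/\sqrt R$ on these halves, with $s^2+t^2=1$. With $f=k/R$, the term of $e^\top Pe$ belonging to offset $k$ is
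$$f^2s^2+\big((1-f)s+ft\big)^2+(1-f)^2t^2\ge1-3f(1-f)\ge\tfrac14.$$
Thus $e^\top Pe\ge1/4$.

Let $\lambda_0=\kappa/\sqrt R$, with $0<\kappa\le\min(1,\Lambda)$, and start (3) at $z_0=G$. The map $\bar v_\lambda$ is $\lambda R$-Lipschitz. The inequalities $|\tanh u|\le|u|$ and $|\tanh u-u|\le|u|^3/3$ give
$$\|\bar v_\lambda(G)\|_{L^2}\le\sqrt2\,\lambda R,\qquad \|\bar v_\lambda(G)-\lambda RPG\|_{L^2}\le C\lambda^3R^2,$$
where $C$ is absolute. Grönwall's inequality gives $\|z_\lambda-G\|_{L^2}\le C\kappa^2$ for $\lambda\le\lambda_0$. Integrating the ODE once more,
$$\big\|z_{\lambda_0}-(I+\tfrac12\kappa^2P)G\big\|_{L^2}\le C\kappa^4.$$
For each unit $e\in E$, the Gaussian variable $e\cdot(I+\frac12\kappa^2P)G$ has standard deviation at least $1+\kappa^2/8$. Fix $\kappa$ small enough, and then $T$ large enough, both depending only on $\Lambda$. We obtain
$$\mathbb E\min\{(e\cdot z_{\lambda_0})^2,T^2\}\ge1+\kappa^2/10\qquad\text{for every unit }e\in E. \tag{16}$$

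**Step 3: The data allow only one such direction.** Let $\Psi$ be the backward flow of (3) from $\Lambda$ to $\lambda_0$. It is odd, and it is $1$-Lipschitz because $\bar v$ is monotone. We have $\hat X_{\lambda_0}=\Psi(\Lambda\xi\mathbf 1+G)$, so $\mathbb E[\hat X_{\lambda_0}\mid\xi]=\xi a$ for a fixed vector $a$.

Choose a unit $e\in E$ orthogonal to $a$. The Gaussian Poincaré inequality, applied conditionally on $\xi$, gives $\mathbb E(e\cdot\hat X_{\lambda_0})^2\le1$. Comparison with (16) yields
$$\mathrm{TV}(\nu_{\lambda_0},r_{\lambda_0})\ge\frac{\kappa^2}{10T^2}.$$
The flow is a bijection, so the left side equals $\mathrm{TV}(\mu_\Lambda,r_\Lambda)$. ∎

### A.6 Proof of Theorem 4.7 (Upper Bound)

**Step 1: Errors under the data law.** Put $\sigma_i=\operatorname{avg}_k\theta(\rho_k(i))$ and $u^k=v^k-\bar v$. Since $X_\lambda\sim\mu_\lambda$, (F1) and (6) imply
$$\|\bar v_i(X)-m_i(X)\|_{L^4}\le\sigma_i,\qquad \operatorname{avg}_k\|u_i^k(X)\|_{L^4}\le2\sigma_i.$$
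Hence $\mathcal S\le\tau|\sigma|^2$. With $\Delta=X-\hat X$, Theorem 4.1(c) gives $\|\Delta_\lambda\|_{L^2}\le\Lambda|\sigma|$.

**Step 2: Stability of the disagreement.** Convexity of the squared norm and the identity $\operatorname{avg}_ku^k=0$ give
$$V(X)-V(\hat X)\le2\operatorname{avg}_k u^k(X)\cdot\big(u^k(X)-u^k(\hat X)\big)=2\operatorname{avg}_k u^k(X)\cdot\big(v^k(X)-v^k(\hat X)\big).$$
Realize $X_\Lambda$ as $\Lambda Y_Q+G_Q$. Every site moves with speed at most $b$ under either flow. Thus $X_\lambda$, $\hat X_\lambda$ and the segment between them lie in $\mathcal U$. By (F2), Hölder's inequality with exponents $4,4,2$, and Young's convolution inequality,
$$\mathbb E[V(X)-V(\hat X)]\le4\sum_{i,j}\sigma_i\,\theta(|i-j|_\infty)\,\|\Delta_j\|_{L^2}\le4\Lambda\Theta|\sigma|^2.$$
Theorem 4.1(b) now gives
$$\mathrm{KL}(\mu_\Lambda\|r_\Lambda)\le\tau(1+4\Lambda\Theta)|\sigma|^2. \tag{17}$$

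**Step 3: Counting cuts.** Let $\mathcal C$ be the set of cuts on one axis produced by all $K$ offsets, and put
$$g(u)=\frac1K\sum_{a\in\mathcal C}\theta(\operatorname{dist}(u,a)),\qquad 1\le u\le N.$$
Then $\sigma_i\le\sum_{\alpha=1}^dg(i_\alpha)$. The cuts are distinct, so $\max g\le2\Theta/K$. Since $|\mathcal C|\le2KN/R$, we also have $\sum_ug(u)\le4\Theta N/R$. Therefore
$$|\sigma|^2\le d^2N^{d-1}\sum_ug(u)^2\le\frac{8d^2\Theta^2N^d}{RK}.$$
Substitution in (17) completes the proof. ∎

### A.7 Proof of Theorem 4.8 (Lower Bound)

Let $n=N^d$. Let $\Gamma$, $\Gamma_k$ and $\hat\Gamma$ be the covariances of $\mu_\Lambda$, $p^k_\Lambda$ and $r_\Lambda$. The ODE (3) is linear, so $r_\Lambda$ is centered Gaussian.

**Step 1: Averaging preserves the excess entropy of the tilings.** If $p^k$ has covariance $\Sigma_k$, then $\nabla v^k=\lambda\Sigma_k(I+\lambda^2\Sigma_k)^{-1}$. Liouville's formula gives
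$$\tfrac12\log\det\hat\Gamma=\int_0^\Lambda\operatorname{tr}\nabla\bar v\,d\lambda=\operatorname{avg}_k\tfrac12\log\det\Gamma_k.$$
Since $p^k_\Lambda$ is a product of marginals of $\mu_\Lambda$,
$$\mathrm{KL}(\mu_\Lambda\|p^k_\Lambda)=\tfrac12\log\det\Gamma_k-\tfrac12\log\det\Gamma.$$
Write the eigenvalues of $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$ as $e^{2a_1},\dots,e^{2a_n}$. It follows that $\sum_ja_j=\mathcal D$.

**Step 2: The size of the excess.** Summability of the covariance gives $I\preceq\Gamma,\Gamma_k\preceq AI$, with $A$ independent of $N$ and $R$. The eigenvalues $t_j$ of $\Gamma_k^{-1/2}\Gamma\Gamma_k^{-1/2}$ lie in $[1/A,A]$. Thus
$$\mathrm{KL}(\mu_\Lambda\|p^k_\Lambda)=\frac12\sum_j(t_j-1-\log t_j)\ge\frac{\sum_j(t_j-1)^2}{4A^2}\ge\frac{\|\Gamma-\Gamma_k\|_F^2}{4A^4}.$$
Each tiling has at least $N/(2R)$ cuts on the first axis. Each cut separates $N^{d-1}$ neighboring pairs, and for each such pair the entry of $\Gamma-\Gamma_k$ is $\Lambda^2\operatorname{Cov}(Y_0,Y_{e_1})$. Hence $\mathcal D\ge c_1n/R$ for some $c_1\in(0,1]$.

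**Step 3: From entropy to distance.** The affinity $\mathcal B=\int\sqrt{\mu_\Lambda r_\Lambda}$ equals $\prod_j(\cosh a_j)^{-1/2}$. By convexity of $\log\cosh$, and since $\log\cosh x\ge x^2/3$ on $[0,1]$,
$$-2\log\mathcal B\ge n\log\cosh(\mathcal D/n)\ge\frac{c_1^2\,n}{3R^2}.$$
The inequalities $\mathrm{KL}\ge-2\log\mathcal B$ and $\mathrm{TV}\ge1-\mathcal B$ prove the theorem with $c=c_1^2/3$. ∎

### A.8 Proof of Proposition 5.1 (DDIM)

Put $H=2+\Lambda+B+|x|$. Constants $C$ are absolute.

**Step 1: Backward trajectories.** Each map $z\mapsto z+hg_j(z)$ is strongly monotone with modulus $1-h\zeta\ge1/2$, and is therefore a diffeomorphism. Let $\tilde z_j$ and $z_\lambda$ be the discrete and continuous trajectories ending at $x$. Both lie in the ball $|z|\le H^2$.

The posterior under $p^k$ is proportional to $e^{\lambda z\cdot y-\lambda^2|y|^2/2}p^k(dy)$. A derivative of a posterior moment is a covariance with the corresponding derivative of this exponent. Since $\nabla\cdot v^k$ is $\lambda$ times the trace of the posterior covariance, both $\bar v$ and $\nabla\cdot\bar v$ are $CH^C$-Lipschitz in $(\lambda,z)$ on the region $\lambda\le\Lambda$, $|z|\le H^2$.

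The map $F_j(z)=z+h\bar v_{\lambda_j}(z)$ satisfies $|F_j(z)-F_j(z')|\ge|z-z'|$. Also,
$$|F_j(\tilde z_j)-\tilde z_{j+1}|\le h\zeta,\qquad |F_j(z_{\lambda_j})-z_{\lambda_{j+1}}|\le Ch^2H^C.$$
Summing backward from $j=M$ gives
$$\max_j|\tilde z_j-z_{\lambda_j}|\le C(h+\zeta)H^C. \tag{18}$$

**Step 2: Densities.** For $A\succeq0$ and any square matrix $E$,
$$\log|\det(I+hA+hE)|=\log\det(I+hA)+\log\big|\det\big(I+h(I+hA)^{-1}E\big)\big|\le h\operatorname{tr}A+h\|E\|_*.$$
The change-of-variables formula therefore gives
$$\log\tilde r(x)\ge\log\gamma(\tilde z_0)-h\sum_{j<M}\nabla\cdot\bar v_{\lambda_j}(\tilde z_j)-\Lambda\zeta,$$
whereas
$$\log r_\Lambda(x)=\log\gamma(z_0)-\int_0^\Lambda\nabla\cdot\bar v_\lambda(z_\lambda)\,d\lambda.$$
By (18) and the Lipschitz bounds, the two right sides differ by at most $C(h+\zeta)H^C$. ∎

## B Forgetting in Hidden Markov and Gaussian Models

This appendix proves Proposition 6.1.

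**Hidden Markov models.** We use the standard minorization argument for filters [24]. Let $(S_i)$ be the hidden chain. Choose $r$ and $\kappa\in(0,1)$ such that all $r$-step transition probabilities of the chain and of its time reversal are at least $\kappa$.

Given observations $z_W$, the hidden states form a Markov chain with site weights
$$g_l(s)=\mathbb E\big[e^{\lambda z_l\cdot Y_l-\lambda^2|Y_l|^2/2}\mid S_l=s\big].$$
Call a block of $r$ consecutive sites *good* if $|G_l|\le t$ throughout the block. Fix $t$ so that this has probability at least $1/2$. On a good block, for every $z\in\mathcal U$,
$$e^{-a}\le g_l\le e^a,\qquad a=\Lambda b(t+2\Lambda b)+\Lambda^2b^2/2.$$

The posterior transition across such a block is proportional to $T(s,s')\psi(s')$. Here $\kappa e^{-ra}\le T\le e^{ra}$, and $\psi>0$ accounts for the observations beyond the block. Every row therefore dominates $\kappa'\psi/\sum_{s'}\psi(s')$, where $\kappa'=\kappa e^{-2ra}$. Thus a good block contracts total variation by a factor $1-\kappa'$, in either direction.

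Starting next to $i$, take $\lfloor|i-j|/r\rfloor$ consecutive disjoint blocks toward $j$. Let $\chi(i,j)$ be $1-\kappa'$ raised to the number of good blocks among them. Uniformly for $z\in\mathcal U$, changing $S_i$ changes the posterior law of $S_j$ by at most $\chi(i,j)$ in total variation. The blocks are independent, so
$$\mathbb E\chi(i,j)^4\le\mathbb E\chi(i,j)\le(1-\kappa'/2)^{\lfloor|i-j|/r\rfloor}.$$

For $j\ne i$, the emissions $Y_i$ and $Y_j$ are independent given $S_i$ and the observations. By (1), $\|\nabla_jm_i^W(z)\|\le2\Lambda b^2\chi(i,j)$. The same bound is immediate for $j=i$. This proves (F2).

For (F1), enlarge $W'$ to $W$ one side at a time. An endpoint $j$ that moves satisfies $|j-i|\ge\ell$. Observations beyond $j$ affect the posterior of $Y_i$ only through the law of $S_j$, so they change its mean by at most $2b\chi(j,i)$. Since $Z^\lambda\in\mathcal U$, this proves (F1).

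**Finite-range Gaussian fields.** Let the covariance have range $r$. The covariance matrices $\Sigma_W$ have operator norms bounded by some $s$, and
$$m^W(z)=f_\lambda(\Sigma_W)z,\qquad f_\lambda(u)=\frac{\lambda u}{1+\lambda^2u}.$$
With $A=2+\Lambda^2s$,
$$\frac1{1+\lambda^2u}=\frac1A\sum_{j\ge0}\Big(1-\frac{1+\lambda^2u}A\Big)^j\qquad(0\le u\le s).$$
Hence $f_\lambda$ has polynomial approximations of degree $p$ with error at most $C(1-1/A)^p$ on $[0,s]$, uniformly for $\lambda\le\Lambda$.

For a polynomial of degree $p$ in $\Sigma_W$, the row of site $i$ is supported in $B_{pr}(i)$ and depends on $W$ only through $W\cap B_{pr}(i)$. The first property proves (F2). The second shows that the linear maps $m_i^W$ and $m_i^{W'}$ in (F1) differ in operator norm by at most $2C(1-1/A)^{\lfloor\ell/r\rfloor}$. The vector $Z^\lambda_W$ is centered Gaussian with covariance at most $AI$, and the output dimension of these maps is fixed, so (F1) follows. ∎
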